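\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}

\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tot}{sum}

\title{Composition Games with Appeals:\\ a Short Proof for the MAGNET Grant Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the MAGNET CCC game of Kutten, Lavi and Trehan, connected groups of researchers compete for a grant, and those left out may appeal. The main theorem on this game says that its strong price of anarchy, over all collaboration networks, is exactly 2. We give a simpler, self-contained proof, which bounds the average value of a single set: the union of the winning group and an optimal group. We also show that a strong equilibrium may fail to exist, and that without appeals the strong price of anarchy is 3, as was conjectured. Throughout, values are nonnegative, no researcher qualifies alone, strategies are pure, and ties are broken deterministically.
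\end{abstract}

\section{Introduction}

A group that shares a fixed prize prefers to be small, while the agency paying the prize wants the group to be good. These interests can conflict. Once a group is strong enough to win, it has no reason to admit even an excellent outsider.

Kutten, Lavi and Trehan~\cite{KLT} model this conflict with research grants. Researchers are nodes of a network and have nonnegative values. A connected group qualifies if its total value reaches a threshold that nobody reaches alone. In their \emph{CCC game}, the grant goes to the qualifying applicant group of highest average value, and is divided equally. Their \emph{MAGNET CCC game} adds appeals, through which outsiders join the winner if they raise its average. The main theorem of~\cite{KLT} is that the \emph{strong price of anarchy} of the second game is exactly 2. That is, when no coalition can profitably deviate, the winner has at least half the optimal average, and no larger fraction can be guaranteed. (Here and below, strategies are pure and tie-breaking is deterministic, so an equilibrium has one definite winner.)

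Our proof of the upper bound runs as follows. Let $Z$ be a winner that is not optimal, and let $S$ be an optimal group, of size $k$. Since $S$ could win on its own, one of its members already holds at least $1/k$ of the grant. Hence $S\cup Z$ is connected and has fewer than $2k$ members, so its average is at least half that of $S$. The average of $Z$ is no smaller, since otherwise the rest of $S\cup Z$ would appeal.

Section~\ref{sec:main} gives this argument in full and verifies a matching example, which completes the proof of the main theorem. The later subsections are not needed for it. They treat complete networks, correct an existence claim of~\cite{KLT}, and prove the conjecture made there that the CCC game has strong price of anarchy 3.

\section{Related Literature}

The closest work is~\cite{KLT}, which contains the only earlier proof that we know of. (We use the numbering of its arXiv version.) That proof is already elementary. Its Lemma~3 establishes three properties: $Z$ meets $S$, $|Z|\le|S|$, and $\avg(S\setminus Z)\le\avg(Z)$. Its Theorem~3 then splits $S$ into $S\cap Z$ and $S\setminus Z$, estimates the two parts by different arguments, and adds the results. The two deviations that we use come from that lemma, and our tight example is a rescaling of Figure~2 there.

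The simplification comes from passing to the union. First, the split and its two estimates give way to the inclusion $S\subseteq S\cup Z$. Second, the appeal rule is itself a statement about the average of a union, so it applies directly, and $\avg(S\setminus Z)$ never appears. Third, intersection and size are read off together from the payoff of one researcher, so no preparatory lemma remains. Finally, the same line gives the sharp bound $2-1/k$ on every network. In~\cite{KLT} this bound takes a second calculation (Theorem~5), which is stated for lines although it does not depend on the network.

Strong equilibria are due to Aumann~\cite{Aumann}, and the strong price of anarchy to Andelman, Feldman and Mansour~\cite{AFM}. Letting the optimum deviate and examining a player who refuses is a standard step. It is used by Epstein, Feldman and Mansour~\cite{EFM}, and underlies the coalitional smoothness of Bachrach, Syrgkanis, Tardos and Vojnovi\'c~\cite{BSTV}. That framework concerns the sum of the utilities, which here is the same whichever group wins. Our proofs use no result from any of these papers.

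\section{The Model and the One-Round Protocol}

The researchers are the nodes of a finite graph, the \emph{collaboration network} (CN). There is a grant $M>0$ and a threshold $T>0$, and researcher $i$ has a value $v_i$ with $0\le v_i<T$. For a nonempty set $X$, write $\tot(X)=\sum_{i\in X}v_i$ and $\avg(X)=\tot(X)/|X|$. The set $X$ is \emph{eligible} if it induces a connected subgraph and $\tot(X)\ge T$. We assume that an eligible set exists, and call the eligible sets of largest average \emph{optimal}.

\medskip\noindent
{\bf Consensual consortium composition (CCC).} Each researcher names a set containing herself. A set is \emph{formed} if all of its members name it, so distinct formed sets are disjoint. The winner is a formed eligible set of largest average. Ties go to a smaller set, and any remaining tie is settled by a fixed rule. The members of the winner share $M$ equally, and the others get 0. If no eligible set is formed, everybody gets 0.

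Note that if the members of a set $X$ switch to naming $X$, then $X$ is the only newly formed set.

\medskip\noindent
{\bf Equilibria.} A profile of pure strategies is a \emph{strong equilibrium} if no nonempty coalition can change its strategies so that all of its members strictly gain. The \emph{strong price of anarchy} (SPOA) of a class of instances is the supremum of $\avg(S)/\avg(Z)$ over these instances and their strong equilibria, where $S$ is optimal and $Z$ is the winner.

\section{Main Result: the MAGNET CCC Game on Any Network}

The MAGNET CCC game is played in rounds, and a strategy may depend on the earlier rounds.
\begin{itemize}
\item Round 1 selects a winner as in the CCC game. If there is none, the game ends and everybody gets 0.
\item In each later round, researchers outside the current winner $W$ may name sets of outsiders. A formed set $X$ is an \emph{accepted appeal} if $W\cup X$ is connected and $\avg(W\cup X)>\avg(W)$. All accepted appeals are added to $W$.\footnote{In~\cite{KLT} the condition is printed as $\avg(X\cup W_r)>\avg(W_{r-1})$, inside the definition of the new winner $W_r$. We read $W_{r-1}$ on both sides.}
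\item The game ends after the first appeal round in which nothing is accepted. The members of the final winner share $M$ equally.
\end{itemize}
Nobody is ever removed from the winner, and the winner is always eligible.

\subsection{The SPOA for an arbitrary CN}
\label{sec:main}

\begin{theorem}
\label{thm:upper}
Let $S$ be an optimal set in any CN, and let $k=|S|$. Every strong equilibrium of the MAGNET CCC game has a final winner $Z$, and
\[
\avg(S)\le\Bigl(2-\frac1k\Bigr)\avg(Z).
\]
\end{theorem}

\begin{proof}
No appeal can improve an optimal set, so an optimal winner of round~1 is final. We may therefore assume that no optimal set is formed in round~1. Then the members of $S$ would get $M/k$ each by naming $S$, so one of them already gets at least $M/k$. She belongs to a final winner $Z$ with $|Z|\le k$. Thus $U=S\cup Z$ is connected and $|U|\le 2k-1$.

If $\avg(U)>\avg(Z)$, the members of $U\setminus Z$, who get nothing, could play as before until the last round, appeal together in that round, and be accepted. Hence
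\[
\avg(Z)\ \ge\ \avg(U)\ \ge\ \frac{\tot(S)}{2k-1}\ =\ \frac{k}{2k-1}\,\avg(S).\qedhere
\]
\end{proof}

For the lower bound we need to recognize an equilibrium.

\begin{observation}
\label{obs}
Let $R$ be an eligible set such that (a) no eligible set is smaller, (b) every eligible set meets $R$, and (c) no connected superset of $R$ has a larger average. Then any profile in which $R$ is formed in round~1 is a strong equilibrium with final winner $R$. In the CCC game, (a) and (b) suffice.
\end{observation}

\begin{proof}
By (b) and (c), $R$ is the final winner whatever the outsiders do. By (a), no outcome pays a member of $R$ more.
\end{proof}

\begin{theorem}
\label{thm:lower}
For every $k\ge2$ and $0<\epsilon<1$, the MAGNET CCC game has an instance on a line with a unique optimal set, of size $k$, and a strong equilibrium with ratio $2-(1+\epsilon)/k$. Hence its SPOA over all instances is exactly 2.
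\end{theorem}

\begin{proof}
Take $T=k$ and a line of $2k-1$ nodes with values
\[
k-1,\ \underbrace{0,\dots,0}_{k-2},\ k-\epsilon,\ \underbrace{0,\dots,0}_{k-2},\ \epsilon .
\]
Let $S$ be the first $k$ nodes and $R$ the last $k$ nodes. Then $\avg(R)=1$ and $\avg(S)=2-(1+\epsilon)/k>1$, so both are eligible. An eligible set needs two positive nodes, so it contains $S$ or $R$. This gives (a) and (b). A connected superset of $R$ either adds only zeros or is the whole line, whose average is 1. This gives (c), so $R$ wins in a strong equilibrium. Finally, $S$ is the unique optimal set, because every other eligible set contains $R$ or is $S$ with zeros added. Letting $k$ grow and using Theorem~\ref{thm:upper} gives the last claim.
\end{proof}

\subsection{Dependence on the network}

\noindent
{\bf The Line Network.} By Theorems~\ref{thm:upper} and~\ref{thm:lower}, instances with an optimal set of size $k\ge2$ have SPOA exactly $2-1/k$, whether we allow all networks or only lines.

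\medskip\noindent
{\bf The Complete Graph.} The following is Theorem~4 of~\cite{KLT}, where the full proof is deferred. Our example is a variant of the one given there.

\begin{theorem}
For $k\ge2$, consider the instances with a complete CN and an inclusion-minimal optimal set $S$ of size $k$. The SPOA of the MAGNET CCC game on these instances is $1+1/k$.
\end{theorem}

\begin{proof}
Let $Z$ be an equilibrium winner that is not optimal. The proof of Theorem~\ref{thm:upper} gives $|Z|\le k$, so there is some $j\in S\setminus Z$. She could appeal alone, so $v_j\le\avg(Z)$. Removing a member of least value from $S$ does not lower the average, so by minimality it leaves a sum below $T$. Hence
\[
k\avg(S)<T+v_j\le\tot(Z)+\avg(Z)\le(k+1)\avg(Z).
\]

For the lower bound, let $T=k$ and $0<\epsilon<1$. Take $k-1$ researchers of value $(k-\epsilon)/(k-1)$, one of value 1, and one of value $\epsilon$. Eligible sets have at least $k$ members, and the whole society has average 1. So the set that omits only the researcher of value 1 satisfies Observation~\ref{obs}, and its average is 1. The unique optimal set consists of the $k$ largest values, and has average $1+(1-\epsilon)/k$.
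\end{proof}

\subsection{Additional Issues}

\subsubsection{Existence of strong equilibria}

The main theorem bounds the quality of every strong equilibrium. Separately, Lemma~4 of~\cite{KLT} asserts that every instance has one. Neither the original proof of the bound nor ours uses this assertion, and it is false in general.

\begin{theorem}
With $T=10$, on the line with values $9,0,0,0,9,0,0,5,0,5$, neither the CCC game nor the MAGNET CCC game has a strong equilibrium.
\end{theorem}

\begin{proof}
Number the nodes $1,\dots,10$. Every eligible set contains one of the eligible sets
\[
A=\{1,\dots,5\},\qquad B=\{5,\dots,8\},\qquad C=\{8,9,10\},
\]
whose averages are $18/5>14/4>10/3$. An interval with three or more positive nodes has average at most $\max\{23/8,\,19/6,\,28/10\}<10/3$. So $A$ is the unique optimal set, and no appeal can enlarge $A$, $B$ or $C$. Fix a profile, and let $W$ be the winner of round~1, if there is one.
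\begin{enumerate}
\item If $W\supseteq A$, nobody gets more than $M/5$. Since $B$ meets every eligible set, its members get $M/4$ by naming $B$.
\item If $W\supseteq B$, nobody gets more than $M/4$. Let the members of $C$ name $C$. An eligible set disjoint from $C$ contains node 5. That node still names $W$, which meets $C$, so no such set is formed. Thus the members of $C$ get $M/3$.
\item Otherwise there is no winner, or $W\supseteq C$. A connected set that contains $C$ and meets $A$ has at least six nodes, so no member of $A$ gets more than $M/6$. By naming $A$, its members get $M/5$.\qedhere
\end{enumerate}
\end{proof}

The argument in~\cite{KLT} passes to smaller and smaller deviating sets, and takes each of them to meet the optimum. Here it would pass from $A$ to $B$ to $C$, and $C$ misses $A$.

\subsubsection{The game without appeals}

For the CCC game, a lower bound of 3 is given in~\cite{KLT} and conjectured to be tight. We confirm this by walking around a spanning tree, a device familiar from the double-tree heuristic for the traveling salesman problem.

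\begin{theorem}
The SPOA of the CCC game over all instances is exactly 3.
\end{theorem}

\begin{proof}
Fix a strong equilibrium and an optimal set $S$ of size $k$. We may assume that no optimal set is formed. As in the proof of Theorem~\ref{thm:upper}, there is then a winner $Z$ of size $z\le k$. If $z\le2$, then $\avg(S)<T\le2\avg(Z)$. So let $z\ge3$.

Every connected set $X$ with $|X|<z$ has $\tot(X)\le\tot(Z)$. Otherwise $X$ would be eligible with $\avg(X)>\avg(Z)$, and by naming $X$ its members would win and get more than $M/z$ each.

Walk around a spanning tree of $S$, using each edge twice. This gives a cyclic sequence of $2k-2$ nodes in which every member of $S$ occurs. Consider its $2k-2$ windows of $z-1$ consecutive positions. The nodes in a window make up a connected set of size less than $z$, and each member of $S$ occurs in at least $z-1$ windows. Summing over the windows gives $(z-1)\tot(S)\le(2k-2)\tot(Z)$, so
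\[
\frac{\avg(S)}{\avg(Z)}\le\frac{2k-2}{k}\cdot\frac{z}{z-1}<3.
\]

For completeness we verify the lower bound. Let $T=1$ and $0<\epsilon\le1/2$. Take a star with a center of value 0, one leaf of value $\epsilon$, and $m\ge2$ leaves of value $1-\epsilon$. Every eligible set contains the center and two leaves. By Observation~\ref{obs}, the center, the first leaf and one other leaf win in a strong equilibrium, with average $1/3$. The center and the last $m$ leaves make up an eligible set of average $m(1-\epsilon)/(m+1)$, which tends to 1 as $m\to\infty$ and $\epsilon\to0$.
\end{proof}

\section{Conclusions and Future Work}

The factor 2 in the MAGNET CCC game compares the sizes of two sets. The union of an optimal group with a non-optimal equilibrium winner holds all the value of the optimum and has fewer than twice as many members. The right to appeal makes the winner at least as good as this union.

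Since strong equilibria can fail to exist even on a line, two questions remain. Which networks have a strong equilibrium for all values and thresholds? Can the appeal rule be changed so that one always exists while the bound of 2 is kept?

\end{document}
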